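# The Capacity and the Zero-Error Bandwidth of Clos Networks with Local Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— A three-stage Clos network with random routing has been compared to a noisy channel whose bandwidth is the number of central modules. We ask what the capacity of this channel is. The network has $k$ input modules and $k$ output modules with $n$ ports each, and $m$ central modules. The traffic is a permutation, there are no buffers, and each input module routes its packets knowing only their destinations. The following results are proved.**

**1. As $k\to\infty$ with $m\ge n$ fixed, random routing is optimal among rules that read only the module part of each destination address.**

**2. With full addresses and a shared random code book, the largest utilization $n/m$ at which the fraction of lost packets can vanish is exactly $1/2$ when $k\ge n\to\infty$.**

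**3. This capacity is exactly $1-1/e$ when $k\to\infty$ and $k/n\to0$.**

**4. The least $m$ at which no packet is ever lost is determined within an additive $O(n)$ for all $n$ and $k$. As $n,k\to\infty$, it is asymptotic to $n\min\{n,\ln k/\ln\ln k\}$.**

**The converses in the last three results hold for arbitrary local rules. They rest on one lemma: a link that seldom suffers contention is essentially reserved for a single input module or a single output port.**

## I. Introduction

The Clos network $C(m,n,k)$ [1] can realize every permutation with $m=n$ central modules if a controller sees all requests [2]. Without a controller, the simplest policy is random routing, under which a link leaving the middle stage carries the load $1-e^{-n/m}$ in a large network. Lee [3] rewrote this relation as $n=m\ln(1+\mathrm{PSNR})$, where PSNR is a pseudo signal-to-noise ratio, and compared it with the Shannon-Hartley formula. He also pointed out the kinship between Hall's condition for route assignment and the expansion condition for error-correcting codes.

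Shannon's formula, however, is a statement about all codes [4]. Errors can be made to vanish below capacity, and no code achieves this above it. Lee's formula describes one policy, which loses a constant fraction of the packets at every fixed utilization. In this paper the input modules are regarded as encoders that agree on a code book beforehand and cannot communicate afterwards. We look for the capacity of the resulting channel, and for the counterpart of Shannon's zero-error theory [5]. The answers are listed in Table I.

| Requirement | Range | Number of central modules |
|---|---|---|
| Vanishing loss | $k\to\infty$, $k=o(n)$ | $\sim \frac{e}{e-1}\,n$ |
| Vanishing loss | $k\ge n\to\infty$ | $\sim 2n$ |
| No loss | $n,k\to\infty$ | $\sim n\min\{n,\ln k/\ln\ln k\}$ |

TABLE I. BANDWIDTH NECESSARY AND SUFFICIENT FOR LOCAL ROUTING

***Earlier work on local routing***. Douglass and Oruç [6] showed that rearrangeable Clos networks are not self-routing, except in degenerate cases. The work closest to ours is that of Yuan [7] on folded Clos networks. He proved that fixed single-path routing needs $n^2$ central modules when $k>2n$, and gave a local adaptive rule that loses nothing with $O(n^{2-1/(2c+2)})$ central modules when $k\le n^c$. We know of no better bound for local rules. For the square network $k=n$, Theorem 4 replaces $O(n^{7/4})$ by $(1+o(1))\,n\ln n/\ln\ln n$ and shows that the leading constant is optimal. Schemes that iterate on feedback from the network, such as [8], lie outside our model.

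***Sources of the methods***. Our codes adapt known ideas. In streaming edge coloring, Behnezhad and Saneian [9] let one endpoint supply three random candidate colors for each edge, and let the other endpoint choose among them by a matching. This step uses about $8.2\Delta$ colors at degree $\Delta$. Ghosh and Stoeckl [10] use random color orders in a related way, with state carried from one vertex to the next. Our two-choice code combines such lists with cuckoo hashing [11]. The code of Section IV uses the fair contention resolution of Feige and Vondrák [12]; a random division of colors between two parties appears in [13]. The order $n\log k/\log\log k$ also arises in a different problem, centrally controlled multicast [14].

The main contribution is the converses, which cannot assume that a rule is built from lists. They start from a stability statement of Erdős-Ko-Rado type. Its spectral method goes back to Lovász [15] and Friedgut [16]. Dinur and Friedgut [17] proved that intersecting families of small sets are nearly contained in stars, and almost intersecting families are treated in [18]. We prove the version that we need in Appendix I.

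Section II sets up the model, settles the status of random routing and states the ownership lemma. Sections III and IV contain the two coding theorems. Section V determines the zero-error bandwidth, and Section VI lists what remains open.

## II. The Clos Network as a Channel with Separate Encoders

### A. Local Rules

There are $N=nk$ input ports and $N$ output ports. From now on, *port* means output port. The address of a port $x$ consists of its *module address* $j(x)$ and its position in that module. Central modules are also called *colors*. The *link* $(c,j)$ joins central module $c$ to output module $j$, and carries at most one packet.

In a time slot, the $N$ input ports send one packet each, according to a permutation. We identify a packet with its destination. The *view* of an input module is the ordered list of its $n$ destinations.

***Definition** 1:* A *local rule* specifies, for each input module and each view, an assignment of distinct colors to some of its packets. The other packets are dropped. A packet $x$ with color $c$ uses the link $(c,j(x))$. If $Y$ packets use the same link, then $(Y-1)_+$ of them are lost. Dropped packets also count as lost.

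A *randomized local rule* is a probability distribution on local rules, independent of the traffic. It covers both private coins and a shared random code book.

***Definition** 2:* Let $P(m,n,k)$ be the minimum, over randomized local rules, of the maximum, over permutations, of the expected fraction of packets lost. Along a sequence of sizes $(n,k)$, the *capacity* is the supremum of the utilizations $\sigma$ for which $P(\lceil n/\sigma\rceil,n,k)\to0$. The *zero-error bandwidth* $m_0(n,k)$ is the least $m$ for which some local rule loses no packet on any permutation.

To bound $P$ from below, it suffices to find one distribution of permutations on which every deterministic local rule has large average loss. We write $(n)_s=n(n-1)\cdots(n-s+1)$.

### B. Optimality of Random Routing on Module Addresses

The following *block traffic* will be used twice. Divide the output modules into $\lfloor k/t\rfloor$ blocks of size $t$ and a remainder. Match input modules to output modules uniformly at random. Each block receives all its packets from the $t$ input modules matched to it, in a pattern to be specified. The remainder is filled arbitrarily.

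The input modules of a block are a sample without replacement. This is within total variation distance $t^2/2k$ of a sample with replacement, in which repeated modules act as separate copies. The remainder holds less than a fraction $t/k$ of the packets. Hence, if each block loses an expected fraction at least $b$ under sampling with replacement, then

$$\text{the expected fraction lost under block traffic is at least } b-2t^2/k. \tag{1}$$

In *random routing*, each input module independently assigns a uniformly random sequence of distinct colors to its packets.

***Theorem** 1:* Let $m\ge n$ and

$$P_{\rm rand}=1-\frac mn\Big(1-\big(1-\tfrac1m\big)^n\Big).$$

Random routing loses an expected fraction at most $P_{\rm rand}$ on every permutation. Every randomized local rule that reads only the module addresses in its view loses an expected fraction at least $P_{\rm rand}-2n^2/k$ on some permutation.

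*Proof:* The number of delivered packets is the number of busy links. Suppose input module $i$ has $n_{ij}$ packets for output module $j$. Under random routing, the link $(c,j)$ is idle with probability $\prod_i(1-n_{ij}/m)\le(1-1/m)^n$. This gives the first claim.

For the second we may assume $k\ge n$. Use block traffic with $t=n$, and let the $a$-th packet of the $s$-th input module go to position $s$ of the $a$-th output module of the block. All these input modules see the same module addresses. Under sampling with replacement, they therefore use a link $\ell$ independently with a common probability $q_\ell$. The sum of $q_\ell$ over the $mn$ links of the block is at most $n$. By concavity, at most $mn(1-(1-1/m)^n)$ links are busy on average. The block has $n^2$ packets, and (1) completes the proof. □

For large $n$ and $\sigma=n/m$, we have $P_{\rm rand}\approx1-(1-e^{-\sigma})/\sigma$, in agreement with [3]. To do better when $k$ is very large, a rule must read the position of the destination within its module. That position has no bearing on which links lead to the destination. Its value lies in the fact that competing packets always have different positions.

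### C. Ownership of Links

One way to prevent contention is to give each link an *owner*, which is either an input module or a port. An input module is *entitled* to the link if it is the owner or if the owner is in its view. Under a permutation, exactly one input module is entitled to each link. A port may own links into modules other than its own. A packet *trespasses* if it uses a link to which its input module is not entitled.

The next lemma shows that there is essentially no other way.

***Lemma** 1: (Ownership)* Let $I$ and $X$ be disjoint sets with $|I|=r$ and $|X|=rw$, where $r,w\ge1$. Deal $X$ uniformly at random into sets $V_i$, $i\in I$, of size $w$. Given the deal, let $\xi_i\in\{0,1\}$ be independent with means $f(i,V_i)$. Put $Y=\sum_i\xi_i$ and $\lambda=E(Y-1)_+$. Then there is $z\in I\cup X$ such that

$$E\sum_{i\in I}\xi_i\,\mathbf 1\{z\notin\{i\}\cup V_i\}\le2\lambda+5\lambda^{1/3}+10r^{-1/2}. \tag{2}$$

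If $f$ does not depend on $i$, then $z$ can be chosen in $X$.

The proof is in Appendix I. It is important that the bound does not depend on $w$.

***Corollary** 1:* Let $m\le2n$. Suppose $r$ input modules send to $r$ output modules by a uniformly random permutation, each deciding from its own view and private coins. If the expected fraction lost is $p$, then owners can be chosen so that the expected fraction of packets that are dropped or trespass is at most

$$10p^{1/3}+20r^{-1/2}. \tag{3}$$

If all input modules follow the same procedure, all owners can be taken to be ports.

*Proof:* Given the sets of destinations, the orderings of the views and the private coins are independent. Thus Lemma 1 applies to each link $\ell$, with $w=n$. If $\delta$ is the expected number of dropped packets, then $\delta+\sum_\ell\lambda_\ell=pnr$. Sum (2) over the $mr$ links. By Hölder's inequality, the expected number of packets that are dropped or trespass is at most

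$$2pnr+5(mr)^{2/3}(pnr)^{1/3}+10m\sqrt r.$$

Division by $nr$ gives (3). □

## III. The Coding Theorem for Many Modules

***Theorem** 2:*

1) If $m\ge2n$, then $P(m,n,k)\le(1+\ln n)/2n$ for every $k$.
2) There are absolute constants $c_0,C_0>0$ with the following property. If $0<\epsilon\le1$, $k\ge n\ge C_0\epsilon^{-4}$ and $m\le(2-\epsilon)n$, then every local rule loses an expected fraction at least $c_0\epsilon^6$ of a uniformly random permutation.

Consequently, the capacity is $1/2$ when $k\ge n\to\infty$.

For comparison, $P_{\rm rand}$ is about $0.21$ at $m=2n$ when $n$ is large.

### A. The Two-Choice Code

---

The two-choice code, for $m=2n$:

- Step 1 (code book) For each output module, choose a uniformly random bijection $g$ from its ports to the first $n$ colors, and another, $g'$, to the last $n$ colors. All these bijections are independent.
- Step 2 (routing) Each input module finds a maximum matching of its packets to colors, where packet $x$ may take $g(x)$ or $g'(x)$. Unmatched packets are dropped.

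---

*Proof of Theorem 2, part 1:* Different ports of one module have disjoint choices, so there is no contention on links.

Fix a view, and form the bipartite multigraph on the colors with an edge $g(x)g'(x)$ for each packet $x$. Root a spanning forest, and give each of its edges the endpoint farther from the root. Each remaining edge closes a different cycle. The number of dropped packets is therefore at most the number of cycles.

A cycle of length $2s$ corresponds to $2s$ sequences $x_1,\dots,x_{2s}$ of distinct packets such that

$$g(x_{2a-1})=g(x_{2a}),\qquad g'(x_{2a})=g'(x_{2a+1}),\qquad a=1,\dots,s,$$

where $x_{2s+1}=x_1$. Consider the equations for $g$. They are impossible if one of the pairs lies within a module. Otherwise, expose the values in order. When $g(x_{2a})$ is exposed, at most $a-1$ values in its module are known, so the $a$-th equation has conditional probability at most $1/(n-a+1)$. The same holds independently for $g'$. The expected number of cycles is thus at most

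$$\sum_{s\le n/2}\frac{(n)_{2s}}{2s\,(n)_s^2}\le\sum_{s\le n/2}\frac1{2s}\le\frac{1+\ln n}2.\qquad\square$$

### B. The Converse

Fix an owner for every link. For an input module $i$ with destination set $V$, let $\Delta(i,V)$ be the least number of packets that it must drop if it may not trespass. Put $\beta=e^{-20}/2$.

***Lemma** 2:* Let $k\ge n\ge20$, $0<\epsilon\le1$ and $m\le(2-\epsilon)n$. Let $i$ and the $n$-set $V$ be uniform and independent. For every choice of owners,

$$E\Delta(i,V)\ge\beta\Big(\frac{\epsilon^2n}{144}-3\Big). \tag{4}$$

*Proof:* We first note that if $S$ is a set of one or two ports, and $B$ is a set of at most $5k$ ports, then

$$\Pr\{V\cap(B\cup S)=S\}\ge\beta k^{-|S|}. \tag{5}$$

Indeed, $\Pr\{S\subseteq V\}\ge k^{-|S|}/2$. Each remaining element of $V$ is drawn from at least $N/2$ ports, so all of them avoid $B$ with probability at least $(1-10/n)^n\ge e^{-20}$.

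Let $u(x)$ be the number of links into $j(x)$ owned by $x$. Let $v(i,j)$ be the number of links into $j$ owned by $i$. There are $m$ links into each module and $k\ge n$. For independent uniform $i$ and $x$, it follows that

$$E[u(x)+v(i,j(x))]\le m/n\le2-\epsilon.$$

Hence $u+v\le1$ with probability at least $\epsilon/2$. One of the following three values of $(u,v)$ has probability at least $\epsilon/6$.

*Case $(0,0)$.* For such a pair $(i,x)$, apply (5) with $S=\{x\}$, and with $B$ the set of ports that own a link into $j(x)$. On this event, the packet $x$ has no link available. Thus $E\Delta\ge\beta k^{-1}\epsilon N/6=\beta\epsilon n/6$.

*Case $(0,1)$.* Let $y_j$ be the fraction of ports of module $j$ with $u=0$. Let $b_j$ be the fraction of input modules with $v(i,j)=1$. Then $\sum_jb_jy_j\ge\epsilon k/6$ and $b_j\le2n/k$.

Suppose $v(i,j)=1$, and let $S$ consist of two ports of $j$ with $u=0$. Let $B$ consist of the ports of $j$ and the ports that own a link into $j$. On the event in (5), there are exactly two packets for $j$ and only one link available. These events are disjoint for different $S$ in the same module. Therefore

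$$E\Delta\ge\frac\beta{k^2}\sum_jb_j\binom{y_jn}2\ge\frac\beta2\Big(\frac n{2k}\sum_j(b_jy_j)^2-1\Big)\ge\frac\beta2\Big(\frac{\epsilon^2n}{72}-1\Big).$$

*Case $(1,0)$.* Let $G_{i,c}$ be the set of ports $x$ that own $(c,j(x))$ and satisfy $u(x)=1$ and $v(i,j(x))=0$. For fixed $i$ these sets are disjoint, and each has at most one port in any module. Since $E\sum_c|G_{i,c}|\ge\epsilon N/6$, convexity gives

$$E\sum_c\binom{|G_{i,c}|}2\ge\frac{(\epsilon N/6)^2}{2m}-\frac N2\ge\frac{\epsilon^2nk^2}{144}-\frac N2.$$

Discard a pair $\{x,y\}\subseteq G_{i,c}$ if one of its ports owns a link into the module of the other. For fixed $i$, each link causes at most one pair to be discarded. At most $2N$ pairs are discarded in all.

For a remaining pair $S=\{x,y\}$, let $B$ consist of $G_{i,c}$ and the ports that own a link into $j(x)$ or $j(y)$. Then $|B|\le k+2m\le5k$. On the event in (5), both packets can take only the color $c$, so one is dropped. For each $c$, at most one of these events occurs. Summing their probabilities and using $N\le k^2$ gives (4). □

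*Proof of Theorem 2, part 2:* Let $p$ be the average fraction lost by the rule. Choose owners by Corollary 1 with $r=k$. In each view, at least $\Delta(i,V)$ packets are dropped or trespass. By Lemma 2,

$$\beta\Big(\frac{\epsilon^2}{144}-\frac3n\Big)\le10p^{1/3}+20k^{-1/2}.$$

If $k\ge n\ge C_0\epsilon^{-4}$ and $C_0$ is large enough, then $10p^{1/3}\ge\beta\epsilon^2/288$. □

As in Shannon's random coding argument, for any given distribution of permutations, some fixed code book does at least as well as the random one. Thus, for $k\ge n\to\infty$, the threshold $1/2$ also holds for deterministic rules under uniformly random permutations.

## IV. The Coding Theorem for Few Modules

When $k$ is much smaller than $n$, most packets of an input module belong to large groups with a common output module. The packets of a group can pool the links that they own, and the capacity rises.

***Theorem** 3:*

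1) If $n/m\le1-1/e$, then $P(m,n,k)\le\frac12\sqrt{k/n}$.
2) If $n,k\to\infty$ and $n/m\ge\sigma$ for a fixed $\sigma>1-1/e$, then
$$\liminf P(m,n,k)\ge10^{-3}\Big(1-\frac{1-1/e}\sigma\Big)^3.$$

Consequently, the capacity is $1-1/e$ when $k\to\infty$ and $k=o(n)$.

*Proof:* 1. Give each link $(c,j)$ an independent, uniformly random owner among the ports of $j$. No packet will trespass, so there is no contention.

Fix a view with $n_j$ packets for module $j$. Let $A_c$ be the set of $j$ such that the input module is entitled to $(c,j)$. The sets $A_c$ are independent. For a set $J$ of output modules, put $y=\sum_{j\in J}n_j/n\le1$. Then

$$\Pr\{A_c\cap J\ne\emptyset\}=1-\prod_{j\in J}\Big(1-\frac{n_j}n\Big)\ge1-e^{-y}\ge(1-1/e)\,y\ge\sum_{j\in J}\frac{n_j}m. \tag{6}$$

Consider the transportation problem in which each set $A$ has supply $\Pr\{A_c=A\}$ and may serve its own members, and module $j$ has demand $n_j/m$. Inequality (6) is Hall's condition for this problem. As in [12], a solution gives a randomized way to select at most one member of $A_c$ so that $j$ is selected with probability exactly $n_j/m$.

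Make this selection independently for every color. The number $B_j$ of colors granted to $j$ is binomial with mean $n_j$. The expected number of dropped packets is

$$\sum_jE(n_j-B_j)_+=\frac12\sum_jE|B_j-n_j|\le\frac12\sum_j\sqrt{n_j}\le\frac12\sqrt{nk}.$$

2. Fix a local rule. Use block traffic with $t=\lfloor k^{1/3}\rfloor$ and a uniformly random permutation inside each block. Under sampling with replacement, the identity of an input module acts as a private coin, so all $t$ input modules follow the same procedure. Let $p$ be the expected fraction lost in a block. Since $m<2n$, Corollary 1 applies with $r=t$, and all owners are ports.

The links of one color in the block have at most $t$ owners. A view misses all of them with probability at least

$$\prod_{a=0}^{t-1}\Big(1-\frac n{nt-a}\Big)=\frac1e-o(1).$$

On average, an input module can therefore send at most $m(1-1/e+o(1))$ packets without trespassing. By (3),

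$$10p^{1/3}\ge1-\frac{1-1/e}\sigma-o(1),$$

uniformly over rules and blocks. The claim follows from (1). □

The number $1-1/e$ is the fraction of packets delivered by random routing at $m=n$ in a large network. In this regime the Clos network behaves like an erasure channel: the fraction that survives without coding is exactly the rate that coding can make reliable.

## V. The Zero-Error Bandwidth

We now require that no packet be lost on any permutation. For $1\le d\le n$, define

$$\kappa(d)=\binom{nd}d\Big/\binom nd=\prod_{a=0}^{d-1}\frac{nd-a}{n-a}.$$

This is the reciprocal of the probability that $d$ distinct random colors out of $nd$ all lie in a given set of $n$ colors. The product formula and the usual bounds on binomial coefficients give

$$\kappa(1)=1,\qquad\kappa(d+1)\ge(d+1)\kappa(d),\qquad d^d\le\kappa(d)\le(ed)^d. \tag{7}$$

Let $d^*=d^*(n,k)$ be the largest $d\le n$ with $\kappa(d)\le k$.

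***Theorem** 4:* For all $n$ and $k$,

$$d^*-18<\frac{m_0(n,k)}n\le d^*+4. \tag{8}$$

In particular, as $n,k\to\infty$,

$$m_0(n,k)=(1+o(1))\,n\min\Big\{n,\frac{\ln k}{\ln\ln k}\Big\}.$$

The asymptotic formula follows from (8) and the last part of (7). The two bounds in (8) are proved below.

### A. Route Assignment by Expanders

Let $m=nd$. In each output module, partition the colors into $n$ lists of size $d$, one for each port. Suppose that, for every $s\le n$, the lists of any $s$ ports of the network contain at least $s$ colors in all. By Hall's theorem, each input module can then give its packets distinct colors from their lists, and nothing is lost. Such lists are found by the standard counting argument for expanders.

*Proof of the upper bound:* The condition always holds for $d=n$, so $m_0\le n^2$. We may therefore assume $d:=d^*+4\le n$. Since $d\ge5$ and $\kappa(d^*+1)>k$, (7) gives $\kappa(d)>12dk$.

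Choose the partitions independently and uniformly. If the condition fails, then for some $s$ with $d<s\le n$, the lists of some $s$ ports lie in a set $T$ of $s$ colors. Fix these ports and $T$, and expose the lists in turn. If $a$ earlier lists of the same module lie in $T$, then the next one does so with probability

$$\binom{s-ad}d\Big/\binom{m-ad}d\le\binom sd\Big/\binom md\le\frac{(s/n)^d}{\kappa(d)}.$$

The probability of failure is consequently at most

$$\sum_{s=d+1}^n\Big(\frac{enk}s\cdot\frac{end}s\cdot\frac{(s/n)^d}{\kappa(d)}\Big)^s\le\sum_{s\ge6}\Big(\frac{e^2}{12}\Big)^s<1.\qquad\square$$

### B. The Converse

Lists that are too short are defeated by a view whose lists crowd into fewer than $n$ colors. Such views may be very rare, and a general rule could treat them specially. For this reason we apply Lemma 1 to large sets of ports, recording what the rule does on every view that they contain.

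***Lemma** 3:* Let $1\le d<n$. If some local rule for $C(nd,n,k)$ never loses a packet, then $k<2\cdot10^9d^{10}\kappa(d)$.

*Proof:* Put $m=nd$ and

$$h=\max\{1,\lfloor n/2d\rfloor\},\qquad r=10^7d^6,\qquad t=r\lceil16d^2\kappa(d)\rceil.$$

Considering $n\ge2d$ and $n<2d$ separately, we find

$$h\ge\frac n{4d},\qquad\binom{n-h}d\Big/\binom nd\ge1-\frac{hd}n\ge\frac1{2d}. \tag{9}$$

Suppose the conclusion is false. Then $k\ge8d^2t$, and so $mt/k\le h/2$. Fix $t$ output modules, let $X$ be their $nt$ ports, and consider only the $mt$ links into them.

*Step 1: Open links.* Call a link *open* to $W\subseteq X$ if at least two input modules each have a view, with all destinations in $W$, on which they use that link. A link open to $W$ is open to every superset of $W$. Two further properties hold.

(a) No link is open to two disjoint sets. Otherwise, two different input modules would use it on disjoint views. These views extend to a permutation on which a packet is lost.

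(b) If $|W|\ge n$, the links open to $W$ have at least $n-h/2$ different colors. To see this, fix a view inside $W$ for each of the $k$ input modules. Each uses $n$ links of different colors. A link that is not open to $W$ is used by at most one of them. Hence some input module uses at most $mt/k\le h/2$ such links.

*Step 2: Owners.* From now on, $W$ is a uniformly random subset of $X$ of size $w=nt/r$. For each link $\ell$, apply Lemma 1 to the indicator that $\ell$ is open to a $w$-set. By (a), $\lambda=0$. We obtain a port $z_\ell$ such that

$$\Pr\{\ell\text{ is open to }W,\ z_\ell\notin W\}\le10r^{-3/2}.$$

Conditioned on $z_\ell\notin W$, the set $W\setminus\{z_\ell\}$ is a uniform $w$-subset of $X\setminus\{z_\ell\}$. Conditioned on $z_\ell\in W$, it is a uniform $(w-1)$-subset. By monotonicity,

$$\Pr\{\ell\text{ is open to }W\setminus\{z_\ell\}\}\le\Pr\{\ell\text{ is open to }W\mid z_\ell\notin W\}\le20r^{-3/2}. \tag{10}$$

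*Step 3: Clusters.* The *list* of a port $x$ is the set of colors of the links $\ell$ with $z_\ell=x$. There are $d|X|$ links, so at least $|X|/(d+1)\ge|X|/2d$ ports have lists of size at most $d$. Call these ports *short*.

By (9), a random set of $n-h$ colors contains the list of a given short port with probability at least $1/(2d\kappa(d))$. Among any $|X|/4d$ or more short ports, there are therefore at least

$$\frac{|X|}{8d^2\kappa(d)}\ge2rn$$

whose lists lie in one set of $n-h$ colors. Remove exactly $2rn$ of them as a *cluster* $U$, and denote their set of $n-h$ colors by $T_U$. Repeat until fewer than $|X|/4d$ short ports remain. This produces at least $t/(8dr)$ disjoint clusters.

*Step 4: Counting.* For a cluster $U$, the hypergeometric variable $|W\cap U|$ has mean $2n$ and variance at most $2n$. By Chebyshev's inequality, it is less than $n$ with probability at most $2n/(n+1)^2\le1/2$.

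Suppose $|W\cap U|\ge n$. By (b), at least $h/2$ links $\ell$ that are open to $W\cap U$ have colors outside $T_U$. For such a link $z_\ell\notin U$, so $\ell$ is open to $W\setminus\{z_\ell\}$. By (a), different clusters yield different links. Taking expectations and using (10), we obtain

$$\frac t{8dr}\cdot\frac12\cdot\frac h2\le20\,mt\,r^{-3/2}.$$

Thus $\sqrt r\le640\,dm/h\le2560\,d^3$, contrary to the choice of $r$. □

*Proof of the lower bound in (8):* Let $d=\lceil m_0/n\rceil$. It suffices to show that $d^*\le d+17$, which is clear if $d+18>n$. Otherwise Lemma 3 applies, since extra central modules can be left unused. By (7),

$$\kappa(d+18)\ge(d+1)\cdots(d+18)\,\kappa(d)\ge(12\cdot13\cdots19)\,d^{10}\kappa(d)>2\cdot10^9d^{10}\kappa(d)>k.$$

Hence $d^*\le d+17$. □

## VI. Conclusion

The analogy between a Clos network and a noisy channel extends to coding theorems with converses. Under permutation traffic, the capacity is $1/2$ when $k\ge n\to\infty$, and $1-1/e$ when $k\to\infty$ with $k=o(n)$. Forbidding every loss drives the utilization to zero as $n,k\to\infty$, at the rate given by Theorem 4. That theorem also makes the connection with expanders quantitative: lists satisfying Hall's condition are optimal among all local rules, up to $O(n)$ central modules.

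Several questions remain. When $k/n$ tends to a constant strictly between $0$ and $1$, our results only place the capacity in $[1/2,\,1-1/e]$. The constants and the exponent $6$ in Theorem 2 have not been optimized, and the least possible loss above capacity is not determined. Finally, the zero-error code books come from a counting argument, and an explicit construction with the same bandwidth would be useful.

## Appendix I
## Proof of the Ownership Lemma

Let $\omega=(i,V)$ be uniform on $I\times\binom Xw$, and write $z\in\omega$ for $z\in\{i\}\cup V$. This event has probability $1/r$ for every $z\in I\cup X$. Put

$$\mu=Ef,\qquad\alpha=r\mu=EY,\qquad a=\max_zE[f\mid z\in\omega].$$

Choose $z$ attaining the maximum. The left side of (2) is then $\tau=\alpha-a$. If $f$ does not depend on $i$, the conditional means equal $\mu$ on $I$ and average to $\mu$ on $X$, so $z$ can be taken in $X$.

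We have $\tau\le\alpha\le\min\{r,1+\lambda\}$. This proves (2) if $r\le3$, if $\lambda\ge1$, or if $\alpha\le\lambda^{1/3}$. Assume from now on that $r\ge4$ and $\lambda^{1/3}<\alpha\le2$. Put $\rho=1/(r-1)$.

*Step 1: The spectrum.* Let $(Af)(\omega)$ be the average of $f$ over all $\omega'$ disjoint from $\omega$. Then

$$E(Y)_2=r(r-1)\langle f,Af\rangle.$$

The operator $A$ is the tensor product of the normalized adjacency operators of the complete graph on $I$ and the Kneser graph on $\binom Xw$. The first has eigenvalues $1$ and $-\rho$. The second has eigenvalues $(-1)^l(w)_l/(rw-w)_l$ for $l=0,\dots,w$, whose absolute values are at most $\rho^l$. Its eigenspace for $l=0$ consists of the constants, and that for $l=1$ consists of the linear functions of mean zero [15], [19].

It follows that $A$ acts as $-\rho$ on the space of functions

$$Z(\omega)=\sum_{y\in\omega}\gamma_y,\qquad\sum_{i\in I}\gamma_i=\sum_{x\in X}\gamma_x=0,$$

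and has norm at most $\rho^2$ on the functions orthogonal to these and to the constants. Let $Z$ be the projection of $f$ on this space, and let $\nu=EZ^2=E[fZ]$. Since $Ef^2\le\mu$,

$$\mu^2-\rho\nu-\rho^2\mu\le\langle f,Af\rangle\le\mu^2+\rho^2\mu,\qquad E(Af-\mu)^2\le\rho^2\mu. \tag{11}$$

This step is also valid for $r=3$.

*Step 2: The linear part.* Let $S_l=\sum_{x\in X}\gamma_x^l$ and $p_l=(w)_l/(rw)_l\le r^{-l}$. Write $Z=\gamma_i+Z_1$. The two terms are independent with mean zero, and $EZ_1^2=(p_1-p_2)S_2$. Therefore

$$\frac1r\sum_{y\in I\cup X}\gamma_y^2\le(1+\rho)\nu. \tag{12}$$

Expand

$$Z^2=\sum_{y\in\omega}\gamma_y^2+2\gamma_iZ_1+Q,\qquad Q=\sum_{x,x'\in V,\ x\ne x'}\gamma_x\gamma_{x'}.$$

By (12) and $a\le1$, the inner product of $f$ with the first term is at most $(a+\rho)\nu$. The second term has $L^2$ norm at most $\nu$, by independence. For the third, group the terms of $Q^2$ by the number of distinct indices and use $S_1=0$:

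$$EQ^2=2p_2(S_2^2-S_4)+4p_3(2S_4-S_2^2)+p_4(3S_2^2-6S_4)\le9S_2^2/r^2.$$

By (12), $Q$ has norm at most $4\nu$. Since $f$ has norm at most $\sqrt\mu$, we obtain $E[fZ^2]\le(a+\rho+5\sqrt\mu)\,\nu$. The Cauchy-Schwarz inequality gives $\nu^2=(E[fZ])^2\le\mu E[fZ^2]$, and so

$$\nu\le\mu(a+\rho+5\sqrt\mu).$$

Substituting in (11), and using $\mu\le2/r$ and $r\ge4$, we get

$$E(Y)_2\ge\alpha(\alpha-a-\mu-2\rho-5\sqrt\mu)\ge\alpha(\tau-10r^{-1/2}). \tag{13}$$

*Step 3: From pairs to losses.* By (11), $E(Y)_2\le\alpha^2+\rho\alpha\le3\alpha$.

For the third moment, condition on one pair $\omega=(i,V_i)$. The other pairs form the same experiment with $r-1$ in place of $r$, and in it $f$ has mean $g=(Af)(\omega)$. The upper bound in (11), applied to this experiment, yields

$$E(Y)_3\le(r)_3\,E\Big[f\cdot\Big(g^2+\frac g{(r-2)^2}\Big)\Big].$$

Now $E[fg]\le\mu$. Also $g^2\le2\mu^2+2(g-\mu)^2$, so (11) gives $E[fg^2]\le2\mu^3+2\rho^2\mu$. Hence

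$$E(Y)_3\le2\alpha^3+2\alpha+\tfrac32\alpha\le12\alpha.$$

Since $Y^2(Y-1)=(Y)_3+2(Y)_2$, another use of Cauchy-Schwarz gives

$$\big(E(Y)_2\big)^2\le E(Y-1)_+\cdot E[Y^2(Y-1)]\le18\alpha\lambda.$$

Together with (13) and $\alpha>\lambda^{1/3}$, this shows that

$$\tau\le10r^{-1/2}+\sqrt{18\lambda/\alpha}\le10r^{-1/2}+5\lambda^{1/3}.\qquad\square$$

## References

[1] C. Clos, "A study of non-blocking switching networks," *Bell Syst. Tech. J.*, vol. 32, 1953.

[2] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] T. T. Lee, "The mathematical parallels between packet switching and information transmission," arXiv:cs/0610050, 2006.

[4] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[5] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

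[6] B. G. Douglass and A. Y. Oruç, "On self-routing in Clos connection networks," *IEEE Trans. Commun.*, vol. 41, 1993.

[7] X. Yuan, "On nonblocking folded-Clos networks in computer communication environments," in *Proc. IEEE IPDPS*, 2011.

[8] E. Zahavi, I. Keslassy, and A. Kolodny, "Distributed adaptive routing convergence to non-blocking DCN routing assignments," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[9] S. Behnezhad and M. Saneian, "Streaming edge coloring with asymptotically optimal colors," arXiv:2305.01714, 2023.

[10] P. Ghosh and M. Stoeckl, "Low-memory algorithms for online and W-streaming edge coloring," arXiv:2304.12285, 2023.

[11] R. Pagh and F. F. Rodler, "Cuckoo hashing," *J. Algorithms*, vol. 51, 2004.

[12] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory Comput.*, vol. 6, 2010.

[13] Y.-J. Chang, N. Dolatabadi, and H. T. Nguyen, "Communication-efficient $(1+\varepsilon)\Delta$-edge coloring and Lovász local lemma," arXiv:2609.39359, 2026.

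[14] Y. Yang and G. M. Masson, "Nonblocking broadcast switching networks," *IEEE Trans. Comput.*, vol. 40, 1991.

[15] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[16] E. Friedgut, "On the measure of intersecting families, uniqueness and stability," *Combinatorica*, vol. 28, 2008.

[17] I. Dinur and E. Friedgut, "Intersecting families are essentially contained in juntas," *Combin. Probab. Comput.*, vol. 18, 2009.

[18] E. Friedgut and O. Regev, "Kneser graphs are like Swiss cheese," *Discrete Analysis*, 2018.

[19] C. Godsil and K. Meagher, *Erdős-Ko-Rado Theorems: Algebraic Approaches*. Cambridge Univ. Press, 2016.
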